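\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\sgn}{sgn}

\allowdisplaybreaks

\begin{document}
\title{Reversed entropy selection in the vacuum-free hydrodynamics of traffic with driver-assist vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
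From a kinetic description of traffic with driver-assist vehicles, Tosin and Zanella derived a scalar conservation law and a pressureless second order model. We ask which weak solutions of the conservation law this hierarchy selects. We prove that weak solutions of the second order model which stay in the physical range and uniformly away from vacuum are strongly compact, both in the hydrodynamic limit and in the limit of strong desired speed control. Their limits satisfy all the entropy inequalities with the \emph{reversed} sign. Conversely, every solution of the reversed inequalities with density bounded away from zero and from its maximum is such a limit. At the Fokker-Planck level, if the noise amplitude is independent of the density or the noise is weak enough, a strict entropy shock with negative speed has no kinetic profile, whereas the reversed jump has one.

\medskip

\noindent{\bf Keywords:} Kinetic traffic models, relaxation limit, entropy conditions, convex integration, shock profiles \\

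\noindent{\bf Mathematics Subject Classification:} 35B25, 35L65, 35L67, 35Q84, 90B20
\end{abstract}

\section{Introduction}
A conservation law does not determine the evolution of a discontinuous density until a rule is given for choosing among its weak solutions. One expects a finer description of the same system to supply this rule, as the $H$-theorem does in gas dynamics. Kinetic models of vehicular traffic have in general no $H$-theorem in the space inhomogeneous setting. The first order models derived from them are nevertheless customarily solved in the entropy sense.

The hierarchy proposed by Tosin and Zanella~\cite{TZ} for driver-assist vehicles is well suited to test this custom. It comprises a kinetic equation with explicit beta equilibria, a first order model $\partial_t\rho+\partial_xF(\rho)=0$ and a pressureless second order model obtained by a monokinetic closure. In the latter, the desired speed control acts as a relaxation term. In~\cite{TZ} the entropy solution of the first order model is computed. It is also observed numerically, on a Riemann problem, that under a strong control the second order model stops forming vacuum and approaches that solution. Our question is: \emph{which weak solutions of the first order model does the hierarchy itself produce?}

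The theory of relaxation limits rests on the subcharacteristic condition~\cite{CLL,Liu}. Under this condition, convergence for the Aw-Rascle-Zhang model was proved by Goatin and Laurent-Brouty~\cite{GLB}, and the limit has recently been identified as the entropy solution by Guerra and Meroni~\cite{GM}. When the condition fails, systems with pressure develop roll waves, or jamitons~\cite{FKNRS,JK}. In the pressureless case it fails at every density in $(0,1)$. For a constant relaxation time, W.-L.~Jin~\cite{Jin} showed that the pressureless model is linearly unstable and has a negative Chapman-Enskog viscosity. He noted that the usual approach to the relaxation limit is therefore unavailable, and recovered the entropy waves from a discretisation in which drivers look ahead. At the kinetic level, Klar and Wegener~\cite{KW} pointed out that local interactions cannot transmit signals backwards, see also~\cite{DT}. Herty, Puppo, Roncoroni and Visconti~\cite{HPRV} found a negative Chapman-Enskog viscosity for BGK models of congested traffic.

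These instability results leave open whether a non-linear limit exists and what it is. We show that the limits of the second order model can be characterised exactly. A density with values in a compact subset of $(0,1)$ is a limit of solutions which stay in the physical range and uniformly away from vacuum if and only if it is \emph{anti-entropic}, i.e. it satisfies the entropy inequalities with the opposite sign. No smallness, bounded variation, concavity of $F$ or admissibility of the approximating solutions is assumed. The mechanism is that, near equilibrium, the model is a parabolic equation whose evolution variable is the vehicle label, increasing from the followers to the leaders. We then find the same reversal for backward travelling waves of the Fokker-Planck equation, with density-independent or weak noise, where no closure is involved. We are not aware of earlier results of either kind.

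Several tools are borrowed. Our entropy pairs are, in Eulerian form, the zero pressure case of those in~\cite{GM}; here they obey an exact identity for arbitrary vacuum-free weak solutions, and their production has the opposite sign. Compactness follows from the method of Murat and Tartar~\cite{Tartar}, used for relaxation in~\cite{CLL}. For the converse we modify a non-monotone parabolic equation and then restore it by convex integration, as is done for forward-backward diffusion in~\cite{KY,Zhang}. We use the Baire category argument in the form given in~\cite{DLS}, which goes back to Kirchheim.

The rest of the paper proceeds as follows. Section~\ref{sect:models} recalls the models. Section~\ref{sect:limit} proves compactness and the reversed inequalities (Theorem~\ref{theo:limit}). Section~\ref{sect:converse} proves the converse (Theorem~\ref{theo:converse}) and draws consequences for the Cauchy problem. Section~\ref{sect:kinetic} deals with kinetic shock profiles (Theorem~\ref{theo:kinetic}). Section~\ref{sect:conclusions} collects conclusions and open points.

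\section{The controlled hierarchy}
\label{sect:models}
\subsection{Kinetic and hydrodynamic equations}
Densities and speeds are normalised to $[0,1]$. The probability of accelerating is $P(\rho)=(1-\rho)^\mu$, and we assume $\mu\geq 1$. The effective penetration rate of the control is $p^\ast\geq 0$. The recommended speed $v_d$ is assumed analytic on $[0,1]$, with $v_d'<0$, $v_d(0)=1$ and $v_d(1)=0$. The simulations in~\cite{TZ} use $\mu=2$ and $v_d(\rho)=1-\rho$.

Replacing the interaction operator in the inhomogeneous kinetic equation of~\cite{TZ} by its quasi-invariant limit gives
\begin{equation}
	\partial_tf+v\partial_xf=\frac{\rho}{\epsilon}\left[\frac{\lambda a^2(\rho)}{2}\partial_v^2\bigl(v(1-v)f\bigr)
		-(1+p^\ast)\partial_v\bigl((M(\rho,u)-v)f\bigr)\right].
	\label{eq:FP}
\end{equation}
Here $\rho=\int_0^1f\,dv$, $\rho u=\int_0^1vf\,dv$, $\lambda>0$, the noise amplitude $a\in C^1((0,1))$ is positive and
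$$ M(\rho,u):=\frac{P+P(1-P)u+p^\ast V_d}{1+p^\ast}, \qquad
	V_d:=\begin{cases} u & \text{(binary variance control)} \\ v_d(\rho) & \text{(desired speed control)}. \end{cases} $$
The function $M$ maps $[0,1]^2$ into $[0,1]$, with $\partial_uM\geq 0$ and, for $0<\rho<1$, $\partial_\rho M<0$. Moreover
\begin{equation}
	(1+p^\ast)(M(\rho,u)-u)=c^\ast(\rho)(V^\ast(\rho)-u),
	\label{eq:M}
\end{equation}
where, with $c_0:=1-P+P^2$, the two controls give respectively
$$ c^\ast=c_0, \quad V^\ast=\frac{P}{c_0} \qquad\text{and}\qquad c^\ast=c_0+p^\ast, \quad V^\ast=\frac{P+p^\ast v_d}{c_0+p^\ast}. $$

The monokinetic closure $f=\rho\,\delta(v-u)$ yields the second order model
\begin{equation}
	\begin{cases}
		\partial_t\rho+\partial_x(\rho u)=0 \\[1mm]
		\partial_t(\rho u)+\partial_x(\rho u^2)=\dfrac{1}{\epsilon}\rho^2c_\epsilon(\rho)\bigl(V_\epsilon(\rho)-u\bigr).
	\end{cases}
	\label{eq:second}
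\end{equation}
This notation covers two limits $\epsilon\to 0^+$ at once.
\begin{description}
\item[Hydrodynamic limit.] Either control is used, $p^\ast$ is fixed and $\epsilon$ is the parameter of the hyperbolic scaling. Then $c_\epsilon=c:=c^\ast$ and $V_\epsilon=V:=V^\ast$.
\item[Strong control limit.] The desired speed control is used, space and time are not rescaled and $\epsilon=1/p^\ast$. Then $c_\epsilon=1+\epsilon c_0\to c:=1$ and $V_\epsilon=(v_d+\epsilon P)/c_\epsilon\to V:=v_d$ in $C^1([0,1])$.
\end{description}
In both cases the formal limit is the first order model
\begin{equation}
	\partial_t\rho+\partial_xF(\rho)=0, \qquad F(\rho):=\rho V(\rho).
	\label{eq:first}
\end{equation}

\begin{proposition} \label{prop:structure}
The functions $V_\epsilon$, $V$ map $[0,1]$ onto itself and have negative derivative in $(0,1)$. Furthermore $c_\epsilon\geq\frac{3}{4}$, the function $\rho c_\epsilon(\rho)$ is increasing and $F$ is affine on no interval.
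\end{proposition}
\begin{proof}
We have $V^\ast(0)=1$ and $V^\ast(1)=0$. Differentiating~\eqref{eq:M} in $\rho$ and then setting $u=V^\ast(\rho)$ gives $(V^\ast)'<0$ in $(0,1)$. Clearly $c_0\geq\frac{3}{4}$. The convexity of $P$ gives $0\leq-\rho P'\leq 1-P$, whence $(\rho c_0)'=c_0+(2P-1)\rho P'\geq\frac{3}{4}-\frac{1}{8}$. Finally, $F$ is analytic and positive in $(0,1)$ and vanishes at both endpoints.
\end{proof}

\subsection{Notions of solution}
Let $\Omega_T:=(0,T)\times\R$. A \emph{weak solution} of~\eqref{eq:second} is a measurable pair $(\rho,u):\Omega_T\to[0,1]^2$ which solves the system in the sense of distributions. A \emph{vacuum-free family} is a sequence of weak solutions $(\rho_\epsilon,u_\epsilon)$, with $\epsilon\to 0^+$, such that $\rho_\epsilon\geq\delta$ for some $\delta>0$ independent of $\epsilon$.

Every weak solution has a Lipschitz potential $N$, the vehicle count, defined by
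\begin{equation}
	\partial_xN=\rho, \qquad \partial_tN=-\rho u, \qquad N(0,0)=0.
	\label{eq:N}
\end{equation}
Thus $\rho(t,\cdot)=\partial_xN(t,\cdot)$ is defined for every $t\in[0,T]$. By the Arzel\`a-Ascoli theorem, weak-$\ast$ convergence of the densities in $\Omega_T$ implies weak-$\ast$ convergence of all these traces.

We call $\rho:\Omega_T\to[0,1]$ an \emph{anti-entropic solution} of~\eqref{eq:first} if
\begin{equation}
	\partial_t\eta(\rho)+\partial_xq(\rho)\geq 0 \qquad \text{for all convex } \eta\in C^1([0,1]),\ q'=F'\eta'.
	\label{eq:anti}
\end{equation}
The choices $\eta=\pm\rho$ show that $\rho$ solves~\eqref{eq:first}. Condition~\eqref{eq:anti} says that
$$ \check{\rho}(t,x):=\rho(T-t,-x) $$
satisfies the usual entropy inequalities in $\Omega_T$. Such a function attains its initial trace strongly in $L^1_\loc$~\cite{Panov}, and is therefore determined by it~\cite{Kruzhkov}. Hence \emph{an anti-entropic solution is determined by its final trace $\rho(T,\cdot)$}.

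\section{Limits of the second order model}
\label{sect:limit}
\subsection{An exact entropy balance}
We start with a chain rule which requires no regularity of the first unknown.

\begin{proposition} \label{prop:chain}
Let $s$, $u$, $\partial_tu$ be bounded in an open subset of the $(t,m)$-plane, with $\partial_ts=\partial_mu$. Then, for every $\Phi\in C^2$,
$$ \partial_t\bigl(s\Phi'(u)\bigr)-\partial_m\Phi(u)=s\Phi''(u)\partial_tu. $$
\end{proposition}
\begin{proof}
Let $s^j$, $u^j$ be mollifications in $t$ only. Since $\partial_mu^j=\partial_ts^j$ is bounded, $u^j$ is locally Lipschitz in both variables, and the identity holds for $(s^j,u^j)$. Along a subsequence $s^j$, $u^j$ and $\partial_tu^j$ converge boundedly almost everywhere, so it passes to the limit.
\end{proof}

If $\rho\geq\delta>0$, the map $(t,x)\mapsto(t,m):=(t,N(t,x))$ is bi-Lipschitz. Let $s:=1/\rho$ be the spacing. Changing variables in Lipschitz test functions gives, for bounded $E$, $Q$, $r$, the classical equivalence~\cite{Wagner}
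\begin{equation}
	\partial_tE+\partial_xQ=r \quad\Longleftrightarrow\quad \partial_t(sE)+\partial_m(Q-uE)=sr,
	\label{eq:wagner}
\end{equation}
where on the right $\partial_t$ is taken at fixed $m$. Applying it to $(E,Q)=(1,0)$ and $(E,Q)=(\rho u,\rho u^2)$, we get
\begin{equation}
	\partial_ts=\partial_mu, \qquad \epsilon\partial_tu=\rho c_\epsilon(\rho)\bigl(V_\epsilon(\rho)-u\bigr).
	\label{eq:lagr}
\end{equation}

Let $R_\epsilon:=V_\epsilon^{-1}$. Given $\Psi\in C^1([0,1])$, define $\Phi_\epsilon$ by $\Phi_\epsilon''=R_\epsilon\Psi'$ and $\Phi_\epsilon(0)=\Phi_\epsilon'(0)=0$, and set
$$ E_\epsilon(\rho,u):=\rho\Psi(u)-\Phi_\epsilon'(u), \qquad Q_\epsilon(\rho,u):=uE_\epsilon(\rho,u)+\Phi_\epsilon(u). $$

\begin{proposition} \label{prop:balance}
Every weak solution of~\eqref{eq:second} with $\rho\geq\delta>0$ satisfies
\begin{equation}
	\partial_tE_\epsilon+\partial_xQ_\epsilon=-\Psi'(u)D_\epsilon, \qquad
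	D_\epsilon:=\frac{\rho c_\epsilon(\rho)}{\epsilon}\bigl(R_\epsilon(u)-\rho\bigr)\bigl(V_\epsilon(\rho)-u\bigr)\geq 0.
	\label{eq:balance}
\end{equation}
\end{proposition}
\begin{proof}
By~\eqref{eq:lagr}, $\partial_tu$ is bounded in Lagrangian coordinates. Proposition~\ref{prop:chain} then gives
$$ \partial_t(sE_\epsilon)+\partial_m\Phi_\epsilon(u)=\bigl(\Psi'(u)-s\Phi_\epsilon''(u)\bigr)\partial_tu
	=-s\Psi'(u)\bigl(R_\epsilon(u)-\rho\bigr)\partial_tu. $$
The identity follows from~\eqref{eq:wagner} and~\eqref{eq:lagr}. Since $V_\epsilon$ is decreasing, $R_\epsilon(u)-\rho$ and $V_\epsilon(\rho)-u$ have the same sign.
\end{proof}

\subsection{Compactness and reversed inequalities}
\begin{theorem}[Selection] \label{theo:limit}
In either limit, every vacuum-free family has a subsequence along which $(\rho_\epsilon,u_\epsilon)\to(\rho,V(\rho))$ in $L^1_\loc(\Omega_T)$, where $\rho$ is an anti-entropic solution of~\eqref{eq:first}.
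\end{theorem}
\begin{proof}
With $\Psi(u)=-u$, identity~\eqref{eq:balance} expresses $D_\epsilon\geq 0$ as the divergence of a uniformly bounded field. Hence $D_\epsilon$ is bounded in $L^1_\loc$. As $\rho_\epsilon c_\epsilon\geq\frac{3}{4}\delta$ and $R_\epsilon\to R:=V^{-1}$ uniformly, it follows that
$$ \bigl(R(u_\epsilon)-\rho_\epsilon\bigr)\bigl(V(\rho_\epsilon)-u_\epsilon\bigr)\to 0 \quad \text{in } L^1_\loc. $$
The left-hand side is a continuous function of $(\rho_\epsilon,u_\epsilon)$ which vanishes only on the graph of $V$. Therefore $u_\epsilon-V(\rho_\epsilon)\to 0$ in $L^2_\loc$.

Fix $\Psi$, let $E$, $Q$ be the uniform limits of $E_\epsilon$, $Q_\epsilon$, and put $\eta(r):=E(r,V(r))$, $q(r):=Q(r,V(r))$. Differentiation gives
$$ \eta'=\Psi\circ V, \qquad q'=F'\eta'. $$
The left-hand side of~\eqref{eq:balance} is bounded both in $W^{-1,\infty}$ and in $L^1_\loc$, so by Murat's lemma it is precompact in $H^{-1}_\loc$. The same holds for $\partial_t\eta(\rho_\epsilon)+\partial_xq(\rho_\epsilon)$, because $E_\epsilon-\eta(\rho_\epsilon)$ and $Q_\epsilon-q(\rho_\epsilon)$ tend to zero in $L^2_\loc$. The choice $\Psi=1$ gives the pair $(\rho,F)$.

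Let $\nu$ be the Young measure of a subsequence of $\rho_\epsilon$. The div-curl lemma~\cite{Tartar} yields, almost everywhere,
$$ \iint\Bigl[(r-r')\bigl(q(r)-q(r')\bigr)-\bigl(F(r)-F(r')\bigr)\bigl(\eta(r)-\eta(r')\bigr)\Bigr]d\nu(r)\,d\nu(r')=0. $$
Approximating $F'\circ R$ uniformly by functions $\Psi$, we may take $\eta=F$ and $q'=(F')^2$. By the Cauchy-Schwarz inequality the integrand is then non-negative, and it vanishes only if $F'$ is constant between $r$ and $r'$. By Proposition~\ref{prop:structure}, $\nu$ is a Dirac mass, so the convergence is strong.

If $\Psi$ is non-increasing, the right-hand side of~\eqref{eq:balance} is non-negative and we obtain~\eqref{eq:anti} in the limit. For a general convex $\eta\in C^1$, we approximate $\eta'\circ R$ uniformly by non-increasing functions $\Psi\in C^1$.
\end{proof}

\begin{remark} \label{rem:vacuum}
The lower bound on the density cannot simply be dropped. For any measurable $A\subset\R$ and $\bar{\rho}\in(0,1)$, the platoons $u\equiv V_\epsilon(\bar{\rho})$, $\rho=\bar{\rho}\,\mathbf{1}_A(x-ut)$ solve~\eqref{eq:second}. Finely periodic sets $A$ destroy compactness. If $F$ is concave, $A=(0,+\infty)$ gives an entropy shock.
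\end{remark}

For classical solutions, however, the selection persists without any lower bound, at least under weak convergence.

\begin{proposition} \label{prop:classical}
Let $(\rho_\epsilon,u_\epsilon)\in C^1(\Omega_T;[0,1]^2)$ solve~\eqref{eq:second}. Then every weak-$\ast$ limit of $\rho_\epsilon$ as $\epsilon\to 0^+$ is anti-entropic.
\end{proposition}
\begin{proof}
We apply $\partial_t+u_\epsilon\partial_x$ to $\partial_tN_\epsilon+u_\epsilon\partial_xN_\epsilon=0$ and use the momentum equation. With $F_\epsilon(r):=rV_\epsilon(r)$, this gives
$$ \rho_\epsilon c_\epsilon(\rho_\epsilon)\bigl[\partial_tN_\epsilon+F_\epsilon(\partial_xN_\epsilon)\bigr]
	=-\epsilon\bigl(\partial_t^2N_\epsilon+2u_\epsilon\partial_t\partial_xN_\epsilon+u_\epsilon^2\partial_x^2N_\epsilon\bigr). $$
Along a subsequence, $N_\epsilon\to N$ locally uniformly. Let $\varphi$ be smooth and let $N-\varphi$ have a strict local maximum at $z$. Then $N_\epsilon-\varphi$ has local maxima at points $z_\epsilon\to z$, where the right-hand side above is at least $-C\epsilon$. If $\partial_x\varphi(z)>0$, we deduce $\partial_t\varphi+F(\partial_x\varphi)\geq 0$ at $z$. Otherwise $\abs{\partial_tN_\epsilon}\leq\partial_xN_\epsilon$ forces $\nabla\varphi(z)=0$, and the same inequality holds. At minima we get the opposite inequality.

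Thus $-N(T-t,-x)$ is a Lipschitz viscosity solution of $\partial_tw+F(\partial_xw)=0$. The $x$-derivative of such a solution is an entropy solution, since both are vanishing viscosity limits~\cite{CL,Kruzhkov}. This derivative is $\check{\rho}$.
\end{proof}

\section{Attainability of anti-entropic solutions}
\label{sect:converse}
The instability of~\eqref{eq:second} might suggest that vacuum-free families are too rare for Theorem~\ref{theo:limit} to say much. We now show that they produce all anti-entropic solutions with values in a compact subset of $(0,1)$.

\begin{theorem}[Attainability] \label{theo:converse}
Let $\rho$ be an anti-entropic solution in $\Omega_T$ with values in a compact interval $I\subset(0,1)$. In either limit, for all small $\epsilon$ there are weak solutions of~\eqref{eq:second}, with densities in a fixed compact subset of $(0,1)$, such that
$$ \rho_\epsilon(T,\cdot)=\rho(T,\cdot), \qquad (\rho_\epsilon,u_\epsilon)\to(\rho,V(\rho)) \quad\text{in } L^1_\loc(\Omega_T). $$
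If the oscillation of $\rho$ is smaller than a positive constant depending only on $I$ and on the model, these solutions can be taken in $C^\infty(\Omega_T)$.
\end{theorem}

We construct the position $X(t,m)$ of the vehicle with label $m$, denoting its derivatives by subscripts. With $s=X_m$ and $u=X_t$, system~\eqref{eq:lagr} reads
\begin{equation}
	\epsilon X_{tt}=G(X_m,X_t), \qquad G(s,u):=\omega(s)\bigl(W(s)-u\bigr),
	\label{eq:X}
\end{equation}
where $\omega(s):=c_\epsilon(1/s)/s$ is decreasing and $W(s):=V_\epsilon(1/s)$ is increasing. Where $\partial_sG>0$, this is a forward parabolic equation with $m$ in the role of time. Far from equilibrium $\partial_sG$ may change sign, so we proceed in two stages.

\subsection{A parabolic problem in the vehicle label}
Let $[s_-,s_+]$ be the smallest interval containing the essential range of $1/\rho$. Put $u_\pm:=W(s_\pm)$ and $\cR:=[s_-,s_+]\times[u_-,u_+]$. By Proposition~\ref{prop:structure}, for $1/s\in I$ and small $\epsilon$,
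$$ \partial_sG=\omega W'+\frac{\omega'}{\omega}G\geq 2k-C\max\{G,0\}, $$
with $k,C>0$ independent of $\epsilon$. Fix $0<\vartheta\leq\min\{k,1\}$ such that $C\vartheta s\leq k$ whenever $1/s\in I$. For such $s$ we have $\partial_sG\geq k$ wherever $G\leq\vartheta s$. Denoting by $(\hat{s},\hat{u})$ the projection of $(s,u)$ onto $\cR$, define on $\R^2$
$$ \tilde{G}(s,u):=\min\{G(\hat{s},\hat{u}),\,\vartheta\hat{s}\}+(s-\hat{s})-(u-\hat{u}). $$
This function is Lipschitz and $\partial_s\tilde{G}\geq\vartheta$. For $s\in[s_-,s_+]$ it has the sign of $W(s)-u$.

\begin{proposition} \label{prop:parabolic}
Let $X_T:\R\to\R$ be Lipschitz with $s_-\leq X_T'\leq s_+$. There is a Lipschitz function $X$ on $[0,T]\times\R$ such that $X_m$, $X_t$, $X_{tt}$ are continuous for $0<t<T$ and
$$ \epsilon X_{tt}=\tilde{G}(X_m,X_t), \qquad (X_m,X_t)\in\cR, \qquad X(T,\cdot)=X_T. $$
\end{proposition}
\begin{proof}
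Here $\epsilon$ is fixed and constants may depend on it.

\emph{Step 1: discretisation.} Let $h>0$. For integers $i\leq-1/h^2$ set $(s_i,u_i)\equiv(s_-,u_-)$. For larger $i$ we solve successively
\begin{equation}
	h\dot{s}_i=u_i-u_{i-1}, \qquad \epsilon\dot{u}_i=\tilde{G}(s_i,u_i),
	\label{eq:discrete}
\end{equation}
with the boundary conditions
$$ u_i(0)=W(s_i(0)), \qquad hs_i(T)=X_T(ih)-X_T((i-1)h). $$
This is a car-following model in which every driver reacts to the gap \emph{behind}.

Assume that $(s_{i-1},u_{i-1})$ takes values in $\cR$. System~\eqref{eq:discrete} is cooperative, the constant $(s_+,u_+)$ is a subsolution and the constant $(s_-,u_-)$ is a supersolution. Hence the solution starting from $(\theta,W(\theta))$ has $s_i(T)\geq s_+$ if $\theta=s_+$, and $s_i(T)\leq s_-$ if $\theta=s_-$. Some $\theta\in[s_-,s_+]$ therefore meets the final condition.

We check that this solution stays in $\cR$. Suppose that $u_i$ attains a maximum larger than $u_+$ at $t_0$. Then $t_0\neq 0$. Also $t_0\neq T$, since otherwise $\dot{u}_i(T)<0$. So $\dot{u}_i(t_0)=0$ and $\dot{s}_i(t_0)>0$. For $t$ slightly larger than $t_0$ this gives
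$$ \epsilon\dot{u}_i(t)\geq\vartheta\dot{s}_i(t_0)(t-t_0)+o(t-t_0)>0, $$
a contradiction. Next, a maximum of $s_i$ larger than $s_+$ would be interior. There $u_i=u_{i-1}$, so
$$ \epsilon h\ddot{s}_i=\tilde{G}(s_i,u_i)-\tilde{G}(s_{i-1},u_i)>0, $$
again a contradiction. The lower bounds are symmetric.

\emph{Step 2: the limit $h\to 0^+$.} Let $(s^h,u^h):=(s_i,u_i)$ for $(i-1)h<m\leq ih$. The derivatives $\dot{u}_i$ are uniformly bounded. Summing the first equation of~\eqref{eq:discrete} and averaging it over a time interval of length $\tau\leq T$, we get
$$ \abs{u_i(t)-u_j(t)}\leq C\tau+Ch\abs{i-j}/\tau. $$
Along a subsequence, therefore, $u^h\to u$ locally uniformly, while $s^h\rightharpoonup s$, $\partial_tu^h\rightharpoonup\partial_tu$ and $s^h\partial_tu^h\rightharpoonup\Pi$ weakly-$\ast$. The function
$$ X(t,m):=X_T(m)-\int_t^Tu(t',m)\,dt' $$
satisfies $X_t=u$ and, by~\eqref{eq:discrete} and the final condition, $X_m=s$.

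Since $u_i(u_i-u_{i-1})\geq\frac{1}{2}(u_i^2-u_{i-1}^2)$, we have
$$ s_i\dot{u}_i\leq\frac{d}{dt}(s_iu_i)-\frac{u_i^2-u_{i-1}^2}{2h}. $$
In the limit, by Proposition~\ref{prop:chain}, $\Pi\leq\partial_t(su)-\partial_m(u^2/2)=s\,\partial_tu$. For every test function $\varphi\geq 0$ it follows that
$$ \vartheta\int\varphi\,(s^h-s)^2\leq\int\varphi\,(s^h-s)\bigl(\epsilon\partial_tu^h-\tilde{G}(s,u^h)\bigr)
	\to\epsilon\int\varphi\,(\Pi-s\,\partial_tu)\leq 0. $$
Thus $s^h\to s$ in $L^2_\loc$ and $\epsilon\partial_tu=\tilde{G}(s,u)$.

\emph{Step 3: regularity.} Solving the last equation for $s$ gives $s=\Sigma(u,\partial_tu)$, where $\Sigma$ is Lipschitz and its slope in the second argument is bounded below by a positive constant. Hence $\partial_mu=\partial_t\Sigma(u,\partial_tu)$. The difference quotients $z$ of $u$ in $t$ are uniformly bounded weak solutions of equations
$$ \partial_mz=\partial_t(A_1\partial_tz+A_0z), \qquad C^{-1}\leq A_1\leq C, \quad \abs{A_0}\leq C. $$
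By the De Giorgi-Nash theorem, bounded weak solutions of such equations obey an interior H\"older estimate which depends only on these bounds~\cite[Chapter~III, \S 10]{LSU}. So $\partial_tu$, and with it $s$, is locally H\"older continuous.
\end{proof}

\subsection{Restoring the original interaction}
The function $X$ solves~\eqref{eq:X} outside the open set
$$ U:=\{(t,m)\in\Omega_T:\ \vartheta X_m<G(X_m,X_t)\}. $$
In $U$ it accelerates too little. We correct this by making the spacing oscillate.

\begin{proposition} \label{prop:baire}
There is a Lipschitz function $Y$, with $Y_{tt}\in L^\infty$, which solves~\eqref{eq:X} almost everywhere and satisfies $Y(T,\cdot)=X_T$ and $0\leq Y_t\leq 1$. The values of $Y_m$ lie in a compact subset of $(1,+\infty)$ independent of $\epsilon$.
\end{proposition}
\begin{proof}
Write $DY:=(Y_m,Y_t,\epsilon Y_{tt})$ and consider the open set
$$ \cO:=\{(s,u,z):\ s>1,\ u>0,\ \vartheta<z<G(s,u)\}. $$
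In $\cO$ we have $u<W(s)<1$ and $\omega(s)W(s)>\vartheta$. Since $\omega W$ tends to zero as $s\to 1$ and as $s\to+\infty$, uniformly in $\epsilon$, the set $\cO$ is bounded and its $s$-component lies in a fixed compact subset of $(1,+\infty)$. Moreover $DX\in\cO$ in $U$, because there $\epsilon X_{tt}=\vartheta X_m>\vartheta$.

Let $\cX_0$ be the set of functions $Y=X+\zeta$, with $\zeta\in C_c^\infty(U)$, such that $DY\in\cO$ in $U$. Let $\cX$ be its closure in the uniform distance, which is a non-empty complete metric space. For $Y\in\cX$, the derivatives $DY$ are bounded and coincide with $DX$ almost everywhere outside $U$, by weak-$\ast$ convergence. For every compact $\Lambda\subset U$, the map $D:\cX\to L^2(\Lambda)$ is the pointwise limit of its mollifications, which are continuous. By Baire's theorem its continuity points form a residual set. Exhausting $U$ by countably many compact sets, we find $Y\in\cX$ which is a continuity point for every $\Lambda$.

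Fix $\Lambda$ and take $Y^j\in\cX_0$ converging to $Y$. The defect $d_j:=G(Y^j_m,Y^j_t)-\epsilon Y^j_{tt}$ is continuous and positive in $U$. Let $L$ be a Lipschitz constant of $G$ on $[1,+\infty)\times[0,1]$. Choose $\chi_j\in C_c^\infty(U)$ with
$$ 0\leq\chi_j\leq\frac{d_j}{2L} \quad\text{in } U, \qquad \chi_j\geq\frac{d_j}{4L} \quad\text{in } \Lambda. $$
Changing $Y^j_m$ by at most $\chi_j$ leaves a defect of at least $d_j/2$. In particular it does not reach $s=1$, where $G\leq 0$. On the support of $\chi_j$, the points $DY^j+(\theta\chi_j,0,0)$ with $\abs{\theta}\leq 1$ thus form a compact subset of $\cO$.

Now set $\tilde{Y}^j:=Y^j+n^{-1}\chi_j\sin(nm)$, so that
$$ D\tilde{Y}^j=DY^j+(\chi_j\cos(nm),0,0)+O(1/n). $$
For $n=n_j$ large, $\tilde{Y}^j\in\cX_0$, $\lvert\tilde{Y}^j-Y^j\rvert\leq 1/j$ and
$$ \lVert d_j\rVert_{L^2(\Lambda)}\leq 8L\,\lVert D\tilde{Y}^j-DY^j\rVert_{L^2(\Lambda)}. $$
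Both $DY^j$ and $D\tilde{Y}^j$ converge to $DY$ in $L^2(\Lambda)$, so $d_j\to 0$. Hence $Y$ solves~\eqref{eq:X}, with $DY\in\overline{\cO}$, almost everywhere in $U$. Outside $U$ the claims follow from $DY=DX$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:converse}]
Let $X_T$ be the inverse of $x\mapsto\int_0^x\rho(T,x')\,dx'$, and let $Y$ be given by Propositions~\ref{prop:parabolic} and~\ref{prop:baire}. The map $(t,m)\mapsto(t,Y(t,m))$ is bi-Lipschitz. At the point $x=Y(t,m)$ set $\rho_\epsilon:=1/Y_m$ and $u_\epsilon:=Y_t$. The inverse map provides a potential as in~\eqref{eq:N}, up to a constant, so mass is conserved. The momentum equation follows from~\eqref{eq:wagner} and~\eqref{eq:X}.

We have obtained a vacuum-free family with final density $\rho(T,\cdot)$. By Theorem~\ref{theo:limit} it is precompact, and each of its limits is anti-entropic with that final trace. Every limit therefore equals $\rho$.

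If $s_+-s_-$ is small, then $G<\vartheta$ in $\cR$. Thus $U=\emptyset$ and $Y=X$. In Step~3 above, $\Sigma$ can then be taken smooth near the range of $(u,\partial_tu)$, and repeated use of the interior Schauder estimates~\cite{LSU} gives $X\in C^\infty$.
\end{proof}

\subsection{Consequences for the Cauchy problem}
In Theorem~\ref{theo:converse} the initial data are not prescribed: they result from the construction, and the initial densities converge weakly to $\rho(0,\cdot)$. For a concave flux, such as the strong control flux $F(\rho)=\rho(1-\rho)$ of~\cite{TZ}, we can say exactly which initial densities occur and for how long.

\begin{theorem}[Life span] \label{theo:cauchy}
Assume $F\in C^2([0,1])$ with $F''<0$, and let $\rho_0$ take values in a compact subset of $(0,1)$. A vacuum-free family in $\Omega_T$ with $\rho_\epsilon(0,\cdot)\rightharpoonup\rho_0$ exists if and only if
\begin{equation}
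	x\mapsto x+TF'(\rho_0(x)) \quad\text{is essentially non-decreasing}.
	\label{eq:oleinik}
\end{equation}
If in addition $\rho_0$ is continuous, every such family converges in $L^1_\loc$ to the solution given by the method of characteristics. Condition~\eqref{eq:oleinik} is also necessary for families of $C^1$ solutions with values in $[0,1]^2$.
\end{theorem}
\begin{proof}
Let $\rho$ be a limit of the family. By Theorem~\ref{theo:limit} or Proposition~\ref{prop:classical}, $\check{\rho}$ is an entropy solution with $\check{\rho}(T,x)=\rho_0(-x)$. Oleinik's estimate $\partial_xF'(\check{\rho}(T,\cdot))\leq 1/T$, see~\cite[Chapter~XI]{Dafermos}, is then~\eqref{eq:oleinik}.

Conversely, assume~\eqref{eq:oleinik}. For $0<t<T$, the map $\xi\mapsto\xi+tF'(\rho_0(\xi))$, with its jumps filled in, has slope at least $1-t/T$. Its inverse $\xi(t,x)$ is locally Lipschitz, and $F'(\rho)=(x-\xi)/t$ defines a locally Lipschitz solution of~\eqref{eq:first} with trace $\rho_0$. This solution satisfies~\eqref{eq:anti} with equality, so Theorem~\ref{theo:converse} applies.

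Finally, from every continuity point of $\check{\rho}(T,\cdot)$ there issues a straight backward characteristic along which $\check{\rho}$ is constant~\cite[Chapter~XI]{Dafermos}. If $\rho_0$ is continuous, every limit therefore satisfies $\rho(t,x+tF'(\rho_0(x)))=\rho_0(x)$. These lines cover $\Omega_T$, so the limit is unique.
\end{proof}

For continuous data, then, vacuum-free solutions do follow the first order model up to the time when characteristics cross, in spite of the linear instability. No vacuum-free family goes beyond that time. For an upward jump of the density, i.e. the tail of a queue, there is no such family on any time interval.

\begin{remark} \label{rem:riemann}
The second order test in~\cite{TZ} has $\rho_0=0.8$ for $x<0$ and $\rho_0=0.2$ for $x>0$, with strong control flux $\rho(1-\rho)$. For every $r\in[0,0.3]$, the function
$$ \rho^r(t,x):=
	\begin{cases}
		\min\bigl\{0.8,\ \max\{\frac{1}{2}+r,\ \frac{1}{2}(1-\frac{x}{t})\}\bigr\} & \text{for } x<0 \\[1mm]
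		\max\bigl\{0.2,\ \min\{\frac{1}{2}-r,\ \frac{1}{2}(1-\frac{x}{t})\}\bigr\} & \text{for } x>0
	\end{cases} $$
is a weak solution whose only possible discontinuity is a standing downward jump. It is anti-entropic, hence a strong control limit. The rarefaction wave seen in~\cite{TZ} is $\rho^0$, but the discharge flux $\frac{1}{4}-r^2$ of the queue can take any value in $[0.16,0.25]$. In that test the mesh size is fifty times larger than $1/p^\ast$. It is thus plausible that numerical viscosity selects $\rho^0$, although we do not analyse the scheme.
\end{remark}

\section{Kinetic shock profiles}
\label{sect:kinetic}
We now return to~\eqref{eq:FP}, with either control and any fixed $p^\ast\geq 0$, so that $V=V^\ast$. Put $n(\rho):=2(1+p^\ast)/a^2(\rho)$. The local equilibrium $\cM_\rho$ is $\rho$ times the beta distribution with parameters $nV/\lambda$ and $n(1-V)/\lambda$, cf.~\cite{TZ}. This distribution has mean $V$ and variance at most $\lambda/(4n)$.

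A \emph{profile} with speed $\sigma$, left state $\rho_L$ and right state $\rho_R$ is a weakly continuous family $(\phi_\xi)_{\xi\in\R}$ of non-negative measures on $[0,1]$, with masses $\rho(\xi)\in(0,1)$, having two properties. First, $f=\phi_{(x-\sigma t)/\epsilon}$ solves~\eqref{eq:FP} in weak form against all $\varphi\in C^2([0,1])$, which includes the no-flux boundary conditions. Second, $\phi_\xi$ tends weakly to $\cM_{\rho_L}$ as $\xi\to-\infty$ and to $\cM_{\rho_R}$ as $\xi\to+\infty$.

We say that the jump from a left state $\rho_1$ to a right state $\rho_2$, both in $(0,1)$, is a \emph{strict entropy shock} if
$$ F'(\rho_1)>\sigma>F'(\rho_2), \qquad \sigma:=\frac{F(\rho_2)-F(\rho_1)}{\rho_2-\rho_1}, $$
and the graph of $F$ does not meet its chord strictly between $\rho_1$ and $\rho_2$.

\begin{theorem}[Kinetic selection] \label{theo:kinetic}
Let the jump from $\rho_1$ to $\rho_2$ be a strict entropy shock with $\sigma<0$. Assume either that $a$ is constant and $\lambda>0$ is arbitrary, or that $\lambda$ is smaller than a positive threshold depending on the shock and on the other parameters. Then:
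\begin{enumerate}
\item[(i)] every profile with speed $\sigma$ and left state $\rho_1$ is constant, so the entropy shock has no profile;
\item[(ii)] there is a profile with speed $\sigma$, left state $\rho_2$ and right state $\rho_1$.
\end{enumerate}
\end{theorem}

\subsection{A diffusion process along the wave}
Testing with $\varphi=1$ shows that $J:=\int(v-\sigma)\,d\phi_\xi$ is constant. For the profiles in the theorem,
$$ J=F(\rho_1)-\sigma\rho_1=F(\rho_2)-\sigma\rho_2>0. $$
Hence $u=\sigma+J/\rho$. Fix a compact interval $I\subset(0,1)$, containing $\rho_1$ and $\rho_2$ in its interior, on which $\sigma+J/\rho\in[0,1]$. On $I$ the function $\bar{M}(\rho):=M(\rho,\sigma+J/\rho)$ is decreasing, takes values in $[0,1]$ and satisfies $\bar{M}(\rho_i)=V(\rho_i)$.

Introduce the variable $y$ by $dy=\frac{1}{2}\rho a^2(\rho)\,d\xi$, and the probability measures $g_y:=(v-\sigma)\phi_\xi/J$. The profile equation becomes
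\begin{equation}
	\frac{d}{dy}\int\varphi\,dg_y=\int\left[\frac{\lambda v(1-v)}{v-\sigma}\varphi''+B_{\rho(y)}\varphi'\right]dg_y,
	\qquad \rho(y)=J\int\frac{dg_y}{v-\sigma},
	\label{eq:g}
\end{equation}
where
$$ B_\rho(v):=n(\rho)\frac{\bar{M}(\rho)-v}{v-\sigma}=\frac{K(\rho)}{v-\sigma}-n(\rho), \qquad K:=n(\bar{M}-\sigma)>0. $$
The equilibria $\cM_{\rho_i}$ correspond to stationary solutions $\bar{g}^i$. By~\eqref{eq:M},
\begin{equation}
	H(\rho):=K(\rho)\rho-n(\rho)J=\frac{2c^\ast(\rho)}{a^2(\rho)}\bigl(F(\rho)-\sigma\rho-J\bigr).
	\label{eq:H}
\end{equation}
So $H$ vanishes at $\rho_1$ and $\rho_2$, has no zero in between, and $H'(\rho_1)>0>H'(\rho_2)$.

Given a continuous function $\rho(\cdot)$ with values in $I$ and a Brownian motion $\beta$, consider
\begin{equation}
	dZ=B_{\rho(y)}(Z)\,dy+\sqrt{\frac{2\lambda Z(1-Z)}{Z-\sigma}}\,d\beta_y.
	\label{eq:SDE}
\end{equation}
The drift is Lipschitz and $B_\rho(0)\geq 0\geq B_\rho(1)$. The diffusion coefficient is $\frac{1}{2}$-H\"older continuous, vanishes at $0$ and $1$, and does not depend on $\rho$. We use two standard results. By the Yamada-Watanabe theory~\cite[Chapter~IX, \S 3]{RY}, equation~\eqref{eq:SDE} has a unique strong solution in $[0,1]$, and the difference of two solutions with the same $\beta$, even with different drifts, has zero local time at $0$. By the superposition principle~\cite[Theorem~2.6]{Figalli}, every probability solution of a linear Fokker-Planck equation with bounded coefficients is the family of time marginals of a weak solution of the associated stochastic equation. Thus a solution of~\eqref{eq:g} with density in $I$ is the law of any solution of~\eqref{eq:SDE} with the same initial law.

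Let $Z$ solve~\eqref{eq:SDE} with $\rho(y)=J\,\E[1/(Z_y-\sigma)]\in I$. Then
\begin{equation}
	J\frac{d}{dy}\E Z=H(\rho).
	\label{eq:mean}
\end{equation}
For $i=1$ or $i=2$, let $\bar{Z}=\bar{Z}^i$ be a solution with constant law $\bar{g}^i$, driven by the same $\beta$. Write $\bar{\rho}=\rho_i$ and set
$$ e_\pm:=\E(Z-\bar{Z})_\pm, \qquad d_\pm:=J\,\E\left(\frac{1}{\bar{Z}-\sigma}-\frac{1}{Z-\sigma}\right)_\pm, $$
where $(\cdot)_\pm\geq 0$ are the positive and negative parts. From now on $k$ and $C$ denote positive constants \emph{independent of $\lambda$}. Since $\sigma<0$,
\begin{equation}
	ke_\pm\leq d_\pm\leq Ce_\pm, \qquad d_+-d_-=\bar{\rho}-\rho.
	\label{eq:de}
\end{equation}
Finally, put
$$ \cE:=\max_I\abs{n'}\cdot\max_{i=1,2}\int\abs{v-V(\rho_i)}\,d\cM_{\rho_i}\leq C\sqrt{\lambda}\,\max_I\abs{n'}. $$
Either assumption of Theorem~\ref{theo:kinetic} makes $\cE$ as small as we need.

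\begin{proposition} \label{prop:coupling}
The quantity $S:=H(\rho)+K(\rho)(\bar{\rho}-\rho)$ has the sign of $\bar{\rho}-\rho$, and for almost every $y$
\begin{equation}
	Je_\pm'\leq-K(\rho)d_\pm+S_\pm+\cE\abs{\rho-\bar{\rho}}.
	\label{eq:coupling}
\end{equation}
\end{proposition}
\begin{proof}
By~\eqref{eq:H}, $S=\bar{\rho}\,n(\rho)(\bar{M}(\rho)-\bar{M}(\bar{\rho}))$, which gives its sign. Tanaka's formula, with zero local time, yields
$$ e_+'=\E\Bigl[\mathbf{1}_{Z>\bar{Z}}\bigl(B_\rho(Z)-B_\rho(\bar{Z})\bigr)\Bigr]
	+\E\Bigl[\mathbf{1}_{Z>\bar{Z}}\bigl(B_\rho(\bar{Z})-B_{\bar{\rho}}(\bar{Z})\bigr)\Bigr]. $$
After multiplication by $J$, the first term equals $-K(\rho)d_+$. The second is at most
$$ \int\Bigl(n(\rho)\bigl(\bar{M}(\rho)-\bar{M}(\bar{\rho})\bigr)
	+\bigl(n(\rho)-n(\bar{\rho})\bigr)\bigl(V(\bar{\rho})-v\bigr)\Bigr)_+d\cM_{\bar{\rho}}
	\leq S_++\cE\abs{\rho-\bar{\rho}}. $$
The estimate for $e_-$ is obtained in the same way.
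\end{proof}

\subsection{Non-existence and existence of profiles}
\begin{proof}[Proof of Theorem~\ref{theo:kinetic}]
\emph{Step 1: the state $\rho_1$ attracts.} Take $\bar{\rho}=\rho_1$ and put $e:=e_++e_-$, $d:=d_++d_-$. In a neighbourhood of $\rho_1$ contained in $I$ we have $\sgn(\rho-\rho_1)H(\rho)\geq 3k_0\abs{\rho-\rho_1}$ and $K\geq k_0$, for some $k_0>0$. Also $d\geq\abs{\rho-\rho_1}$. If $\cE\leq k_0$, adding the two inequalities~\eqref{eq:coupling} gives in this neighbourhood
$$ Je'\leq-K\bigl(d-\abs{\rho-\rho_1}\bigr)-\sgn(\rho-\rho_1)H(\rho)+2\cE\abs{\rho-\rho_1}\leq-k_0d. $$
By~\eqref{eq:de} and continuity, there is $r_0>0$, independent of $\lambda$, such that
\begin{equation}
	e(y_0)\leq r_0 \quad\Longrightarrow\quad \rho(y)\in I \ \text{ and } \ e(y)\leq e(y_0)\exp(-k(y-y_0)) \quad\text{for all } y\geq y_0.
	\label{eq:attract}
\end{equation}

Consider a profile with left state $\rho_1$. The Wasserstein distance $\cW_1(g_{y_0},\bar{g}^1)$ tends to zero as $y_0\to-\infty$. Coupling $Z$ and $\bar{Z}^1$ optimally at a very negative $y_0$, we get from~\eqref{eq:attract}
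$$ \cW_1(g_y,\bar{g}^1)\leq\cW_1(g_{y_0},\bar{g}^1) \qquad\text{for } y\geq y_0. $$
Letting $y_0\to-\infty$ proves (i).

\emph{Step 2: leaving $\rho_2$.} Assume $\rho_1<\rho_2$, so that $H>0$ in between. For a large integer $j$, start from
$$ Z_0:=\bar{Z}^2_0+(1-\bar{Z}^2_0)/j. $$
Solve~\eqref{eq:SDE} with $\rho(y)$ equal to the projection of $J\,\E[1/(Z_y-\sigma)]$ onto $I$. Picard iteration on $\rho(\cdot)$ gives a global solution, because Tanaka's formula shows that inputs $\rho$, $\tilde{\rho}$ produce solutions with $\E\lvert Z_y-\tilde{Z}_y\rvert\leq C\int_0^y\abs{\rho-\tilde{\rho}}$. The estimates below show that the projection is never active.

Fix $0<r_1<(\rho_2-\rho_1)/2$. For large $j$ we have $\rho_1+r_1<\rho(0)<\rho_2$. Let $y_j\leq+\infty$ be the first $y$ at which $\rho=\rho_1+r_1$. We compare $Z$ with $\bar{Z}^2$ and put $\ell:=\E(Z-\bar{Z}^2)=e_+-e_-$. Then $0<\ell(0)\leq 1/j$ and $e_-(0)=0$. By~\eqref{eq:de}, there is $\theta\in(0,1]$ such that
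\begin{equation}
	e_-<\theta\ell \quad\Longrightarrow\quad k\ell\leq\rho_2-\rho\leq C\ell.
	\label{eq:cone}
\end{equation}

As long as $y\leq y_j$ and $e_-<\theta\ell$, the density lies in $[\rho_1+r_1,\rho_2)$, where $H(\rho)$ is comparable to $\rho_2-\rho$. Then~\eqref{eq:mean},~\eqref{eq:coupling} and~\eqref{eq:cone} give
$$ k_1\ell\leq\ell'\leq C\ell, \qquad e_-'\leq-ke_-+C\cE\ell, $$
where only $k_1>0$ depends on $r_1$. Since $\ell$ increases, the second inequality implies $e_-\leq(C/k)\cE\ell\leq\theta\ell/2$ for $\cE$ small. So the condition $e_-<\theta\ell$ persists up to $y_j$.

As $\ell\leq 1$ grows exponentially, $y_j$ is finite. As $\ell(0)\leq 1/j$, while $\ell(y_j)$ is bounded below by~\eqref{eq:cone}, we also have $y_j\to+\infty$. Moreover
\begin{equation}
	\cW_1(g_y,\bar{g}^2)\leq\ell+2e_-\leq 3\exp(-k_1(y_j-y)) \qquad\text{for } 0\leq y\leq y_j.
	\label{eq:tail}
\end{equation}

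\emph{Step 3: reaching $\rho_1$.} We now compare the same process with $\bar{Z}^1$. On $[0,y_j]$ we have $\rho>\rho_1$, hence $S_+=0$ and $e_+'\leq-ke_++C\cE$. At $y_j$, \eqref{eq:de} gives $d_-=d_++r_1$. Therefore
$$ e(y_j)\leq C\bigl(\exp(-ky_j)+\cE+r_1\bigr), $$
with $C$ independent of $r_1$. For $r_1$ and $\cE$ small and $j$ large this is at most $r_0$, and~\eqref{eq:attract} applies from $y_j$ onwards.

By~\eqref{eq:g}, the integrals of any $\varphi\in C^2([0,1])$ against the translated laws $g_{y_j+y}$ are Lipschitz in $y$, uniformly in $j$. This includes the densities. A subsequence therefore converges, weakly and locally uniformly in $y$, to a solution of~\eqref{eq:g} on $\R$ with density in $I$. By~\eqref{eq:tail} and~\eqref{eq:attract}, this solution tends exponentially to $\bar{g}^2$ as $y\to-\infty$ and to $\bar{g}^1$ as $y\to+\infty$. Returning to the variable $\xi$ proves (ii).

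If $\rho_1>\rho_2$, then $H<0$ in between. We start from $Z_0:=(1-1/j)\bar{Z}^2_0$ and stop at $\rho=\rho_1-r_1$. Steps~2 and~3 apply with $\ell:=e_--e_+$ and with the subscripts $+$ and $-$ exchanged.
\end{proof}

\begin{remark}
The waves in (ii) move backwards although no vehicle does. This does not contradict the absence of backward signals noted in~\cite{KW}: the wave advances by amplifying an exponentially small tail which is already present upstream.
\end{remark}

\begin{remark}
Take the desired speed control with $\mu=2$ and $v_d(\rho)=1-\rho$. For large $p^\ast$ the flux satisfies $F''<0$. The speed $V^\ast$ is a convex combination of $v_d$ and $P/c_0$, and the latter is larger than $0.8$ at $\rho=0.2$ and smaller than $0.2$ at $\rho=0.8$. Hence $F(0.2)>0.16>F(0.8)$, so that $\sigma<0$. Under either noise assumption, the decreasing jump of Remark~\ref{rem:riemann} thus has a kinetic profile, which travels without spreading.
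\end{remark}

\section{Summary and conclusions}
\label{sect:conclusions}
We have determined which weak solutions of the first order model, among those with values in a compact subset of $(0,1)$, are vacuum-free limits of the second order model of~\cite{TZ}. They are exactly the anti-entropic ones. For a uniformly concave flux and continuous data, this justifies the first order model along vacuum-free families until shocks form. It also shows that such families never describe the tail of a queue, and the example of Remark~\ref{rem:riemann} shows that they need not determine the rate at which a queue discharges. For strict shocks with negative speed, and density-independent or weak noise, the Fokker-Planck equation makes the same reversed choice under both controls and at every penetration rate. In these regimes the usual entropy condition is therefore an additional modelling assumption. Non-local interactions, as in~\cite{DT,KW}, are the natural way to supply it.

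At the kinetic level our result concerns only travelling waves of the Fokker-Planck equation with $\sigma<0$. Waves with $\sigma\geq 0$, general time-dependent kinetic solutions and the Boltzmann-type operator before the quasi-invariant limit are not covered.

\end{document}
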